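\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\tc}[1]{\texttt{#1}}
\newcommand{\val}[1]{\lfloor #1\rfloor}
\newcommand{\Pos}{\mathcal{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Ess}{\mathrel{\mathit{Ess}}}
\newcommand{\ex}{\mathit{existsAt}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\At}{\mathsf{At}}
\newcommand{\AC}{\mathsf{AC}}
\newcommand{\Atom}{\mathsf{Atom}}
\newcommand{\hf}{\vdash_{\mathrm{hf}}}
\newcommand{\ch}{\vdash_{\mathrm{c}}}
\DeclareMathOperator{\up}{up}
\DeclareMathOperator{\dn}{dn}

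\title{When Nominals Can Be Eliminated: Atoms, General Models, and the Variants of G\"odel's Ontological Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A proof in the shallow embedding of higher-order modal logic may use nominals, which the modal
language lacks. Benzm\"uller has shown that the statements proved in his and Scott's \emph{Notes}
on G\"odel's ontological argument can be proved without them. This article passes from those
statements to all consequences of the axioms. The host logic is extensional simple type theory
without an axiom of infinity; choice is allowed if its object-language instances are added to
the axioms. For any theory, what nominals add is axiomatised by one sentence: every world lies
in an atomic proposition. In variant~3 of the \emph{Notes}, under each of the six readings of the
conjunction axiom that Benzm\"uller considers, nominals can be eliminated from the proof of every
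sentence of the object language. In variant~2 and Scott's variant, under the unrestricted or the
two-conjunct reading, they can be eliminated for every second-order sentence without the global
modality, though not for every sentence. The other readings are classified as well.

The four questions Benzm\"uller leaves open are thereby answered for this host logic. Nominals
are also shown to be indispensable for some of his theorems: once the generalised conjunction
axiom is dropped, the embedding still proves modal collapse in variant~3, and no proof within the
object language does, even in \textsf{S5}.
\end{abstract}

\section{Introduction}

In~\cite{PWN}, Benzm\"uller asks whether the results of Benzm\"uller and Scott's
\emph{Notes}~\cite{Notes} on G\"odel's ontological argument are results of modal logic. The doubt
comes from the method. The \emph{Notes} use a shallow embedding in classical higher-order logic
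(HOL)~\cite{BP}, where a proof may instantiate a propositional variable with the nominal
$\lambda u.\,u=w$, ``being the world $w$''. The modal object language $\LL$ has no such term.
A proof that stays within $\LL$ is called \emph{hybrid-free}.

His answer goes statement by statement. Each result of the \emph{Notes} has a hybrid-free proof,
and so do the answers to their three open questions. Under the reading of the conjunction axiom
that he recommends, however, the answers for variant~3 require either a change in the axioms,
giving variant~3$'$, or two further assumptions: the possible existence of a God-like being, and a
side condition~($\dagger$) \cite[Thms.~17 and~18]{PWN}. He also exhibits a \emph{separating
sentence}, which the embedding proves and which fails in a general model of $\LL$. Lindheim has
given a complete calculus for these models, further hybrid-free proofs, and a model of variant~2
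in which that sentence fails~\cite{Lindheim}.

Four questions remain~\cite[Sect.~8.8]{PWN}. Can ($\dagger$) be dropped without a nominal? Does
the existence of a God-like being follow hybrid-free in variant~3$'$ under the combined reading
\tc{Ax1GenBoxTwo}? Do the results of the \emph{Notes} follow hybrid-free in variant~3 under the
one-conjunct reading? And has variant~3 a separating model? Nor is a nominal known to be necessary
for any of the theorems about the argument proved there.

This article treats these questions as cases of a general one: for which theories, and for which
sentences, can nominals be eliminated? It makes four contributions. All concern HOL without an
axiom of infinity, with choice handled as in Section~\ref{sec:language}.
\begin{enumerate}
\item The separating sentence is complete. The embedding proves a sentence of $\LL$ from a theory
  if and only if that theory and the separating sentence prove it hybrid-free
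  (Section~\ref{sec:atoms}).
\item In variants~3 and~3$'$, under every reading of the conjunction axiom in~\cite{PWN}, every
  provable sentence of $\LL$ has a hybrid-free proof. The first three questions have the answer
  yes, and the fourth the answer no (Section~\ref{sec:v3}).
\item In variant~2 and Scott's variant the same holds for second-order sentences without the
  global modality, under three of the readings in \textsf{K} and under all of them in \textsf{KB}
  (Section~\ref{sec:v2}).
\item Countermodels complete the classification. They also show that theorems which~\cite{PWN}
  proves with a nominal and without the conjunction axiom have no hybrid-free proof from the same
  assumptions (Section~\ref{sec:needed}).
\end{enumerate}

The tools have a history. Atomic propositions as substitutes for worlds are familiar from
Fine~\cite{Fine}. Gallin~\cite{Gallin} studies axioms of atomicity in higher-order modal logic and
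uses Boolean-valued models for independence proofs. Zimmermann~\cite{Zimmermann} shows how to
translate two-sorted type theory back into Montague's intensional logic. The first contribution
carries their ideas over to general models of $\LL$, by a form of Gandy's extensional
collapse~\cite{Gandy}. The classification of the variants is the main new result.

\section{The embedding and the theories}

\subsection{The object language and its models}
\label{sec:language}

HOL is simple type theory over the base types $o$ (truth values), $i$ (worlds) and $e$
(individuals), with equality and with Boolean and functional extensionality. It has no axiom of
description, choice or infinity. It is sound and complete for Henkin models~\cite{Henkin,Andrews}:
families of non-empty domains, with two truth values at $o$ and sets of functions at the function
types, which contain the combinators $K$ and $S$ and the identity relation of every type.

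Put $\sigma=i\to o$. The \emph{types of $\LL$} are generated from $e$, $o$ and $\sigma$ by $\to$.
The \emph{terms of $\LL$}~\cite[Sect.~3, App.~A]{PWN} are the $\lambda$-terms whose variables, free
or bound, have such types, and whose constants are:
\begin{itemize}
\item the connectives, quantifiers and equality of HOL, at types of $\LL$;
\item their pointwise liftings to $\sigma$, and
  $\Box=\lambda p\,w.\,\forall v.\,w\,r\,v\to p\,v$;
\item the predicate $\ex:e\to\sigma$ and the constants of a signature, all of types of $\LL$.
\end{itemize}
A lifted equation holds at all worlds if its sides are identical, and otherwise at none. Hence
$\LL$ defines the global modality $\A p$, as $p=\top$. It also defines validity
$\val{p}=\forall w.\,p\,w$, and the proposition ${\uparrow}b$ that has the truth value $b$
everywhere. An individual is \emph{actual} where it satisfies $\ex$, and $\forall^E$, $\exists^E$
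are restricted to actual individuals. A \emph{sentence} is a closed term of $\LL$ of type $\sigma$.
A \emph{theory} is a set of sentences, each asserted under $\val{\cdot}$, together with any of the
frame conditions reflexivity, symmetry and transitivity.

Write $T\vdash\varphi$ if HOL proves $\val{\varphi}$ from $T$. Write $T\ch\varphi$ if it does so
with the help of the choice axioms
\[
\exists c^{(\alpha\to o)\to\alpha}.\ \forall X.\ (\exists x.\,X x)\to X(c\,X)
\]
at all types $\alpha$. For a type $\alpha$ of $\LL$ this axiom, under ${\uparrow}$, is a sentence.
The set of these sentences is $\AC$.

\begin{definition}[after \cite{PWN}]
A proof is \emph{hybrid-free} if, defined notions being unfolded, it uses no constants of types of
$\LL$ beyond those listed, and every term of a type of $\LL$ that stands anywhere in it as the
instance of a quantifier, as the argument of a constant of the signature, or as the argument of a
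variable of a type of $\LL$, is a term of $\LL$. Write $T\hf\varphi$ if $\val{\varphi}$ has such a
proof from $T$.

An \emph{$\LL$-general model} $M$ consists of a frame $(W,r)$, non-empty domains $M_e=D$,
$M_o=\{0,1\}$, $M_\sigma\subseteq 2^W$ and $M_{\alpha\to\beta}\subseteq M_\beta^{M_\alpha}$ for the
types of $\LL$, and values for $\ex$ and the signature, such that every term of $\LL$ with
parameters from the domains denotes in the domains. The members of $M_\sigma$ are the
\emph{admissible} sets.
\end{definition}

The first notion is the whole-term condition of~\cite{PWN}, the stricter of the two criteria used
there. From now on \emph{model} means $\LL$-general model. By bracket abstraction, the closure
condition says just that the domains contain $K$, $S$ and the values of the constants.

\begin{lemma}
\label{lem:complete}
$T\hf\varphi$ if and only if $\varphi$ holds at every world of every model of $T$.
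\end{lemma}

\begin{proof}
Soundness is~\cite[Prop.~20]{PWN}. Its proof interprets $i$ and $r$ by the frame of the model, so
it covers the frame conditions too. Completeness is due to Lindheim for a deep
calculus~\cite{Lindheim}; here is the argument for proofs in the embedding.

Take the many-sorted first-order language with a sort for $i$ and for each type of $\LL$. It has
application symbols at the function types $\alpha\to\beta$ with $\alpha,\beta$ types of $\LL$, the
constants of $\LL$, the combinators, and relation symbols for $r$, for ``$p$ holds at $w$'' and for
``$b$ is true''. Every term of $\LL$ is $\beta\eta$-equal to a term of this language. Let $\Sigma$
consist of extensionality at $o$, at $\sigma$ and at the function types, the equations of the
combinators, and the truth conditions of the logical constants. Up to isomorphism, the structures
satisfying $\Sigma$ are the $\LL$-general models. So if $\varphi$ holds in all models of $T$, then
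$\val{\varphi}$ has a first-order derivation from $\Sigma$ and $T$.

Read this derivation in HOL. Each member of $\Sigma$ is an instance of extensionality or holds by
unfolding definitions. Since truth at a world was made a relation, no first-order term of a sort
other than $i$ contains a world variable, and every such term is a term of $\LL$. The derivation is
therefore hybrid-free.
\end{proof}

An \emph{atom} is a minimal non-empty admissible set. This is expressed in $\LL$ by
\[
\Atom\,a \;=\; a\neq\bot\wedge\forall q.\ \A(a\supset q)\vee\A(a\supset\neg q).
\]
Two sentences will be needed:
\[
\At=\exists p.\ p\wedge\forall q.\ q\supset\A(p\supset q),\qquad
\At_\Box=\exists p.\ p\wedge\forall q.\ q\supset\Box(p\supset q).
\]
The embedding proves both, taking $\lambda u.\,u=w$ for $p$ at the world $w$. A model satisfies
$\At$ exactly if each world lies in an atom, so $\At$ is equivalent to the separating sentence
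of~\cite[Ex.~21]{PWN}.

\subsection{Four variants and seven conjunction principles}

The signature of the argument is one constant $\Pos:(e\to\sigma)\to\sigma$, ``positive''. The empty
and the universal property are also written $\bot$ and $\top$, and ${\sim}\varphi$ is the complement
of $\varphi$. Put
\begin{align*}
\varphi\supset_P\psi&=\Box(\forall^E y.\ \varphi y\supset\psi y),&
G\,x&=\forall\varphi.\ \Pos\varphi\supset\varphi x,\\
\varphi\supset_N\psi&=\Box(\varphi\neq\bot\wedge\forall^E y.\ \varphi y\supset\psi y),&
E\,x&=\forall\varphi.\ \varphi\Ess x\supset\Box\exists^E y.\,\varphi y.
\end{align*}
\emph{Variant~2} has $\varphi\Ess x=\varphi x\wedge\forall\psi.\,\psi x\supset(\varphi\supset_P\psi)$
and the universal closures of
\begin{gather*}
\tc{Ax1}:\ \Pos\varphi\wedge\Pos\psi\supset\Pos(\lambda x.\,\varphi x\wedge\psi x),\qquad
\tc{Ax2a}:\ \Pos{\sim}\varphi\leftrightarrow\neg\Pos\varphi,\\
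\tc{Ax2b}:\ \Pos\varphi\supset\Box\Pos\varphi,\qquad
\tc{Ax3}:\ \Pos E,\qquad
\tc{Ax4}:\ \Pos\varphi\wedge(\varphi\supset_P\psi)\supset\Pos\psi.
\end{gather*}
\emph{Scott's variant} is the same without \tc{Ax1}; his axiom \tc{A3} is listed separately below.
\emph{Variant~3$'$} is variant~2 with the essence
$\varphi\Ess x=\forall\psi.\,\psi x\supset(\varphi\supset_N\psi)$. \emph{Variant~3} has this essence
and also uses $\supset_N$ in \tc{Ax4}. Every model of variant~3$'$ is thus a model of variant~3.

Let $\mathit{Pos}\,\Phi=\forall\psi.\,\Phi\psi\supset\Pos\psi$. The generalised conjunction axiom is
\[
\tc{Ax1Gen}:\quad \mathit{Pos}\,\Phi\wedge
\Box(\forall^E z.\ \varphi z\leftrightarrow\forall\psi.\,\Phi\psi\supset\psi z)\supset\Pos\varphi.
\]
Five weaker readings are considered in~\cite[Sect.~6]{PWN}. \tc{Ax1GenOne} adds the premiss that
$\Phi$ has a member, and \tc{Ax1GenTwo} that it has two different members. \tc{Ax1GenBox} adds the
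premiss $\Box\mathit{Pos}\,\Phi$, and \tc{Ax1GenBoxTwo} adds both of the last two premisses.
\tc{Ax1GenR} requires $\Phi$ to be independent of the world. A \emph{conjunction principle} is one
of these six readings, or else Scott's axiom \tc{A3}, $\Pos G$. The binary axiom \tc{Ax1} does not
count as one.

With $\gamma=\exists^E x.\,G x$, the statements at issue are \tc{G\_ex}: $\gamma$;
\tc{Th3}: $\Diamond\gamma\supset\Box\gamma$; \tc{Th4}: $\Diamond\gamma$; \tc{Th5}: $\Box\gamma$;
modal collapse \tc{MC}: $\forall p.\,p\supset\Box p$; \tc{AllExist}: $\forall x.\,\ex\,x$; and
\begin{align*}
\tc{UniqueEss1}&:\ \varphi\Ess x\wedge\psi\Ess x\supset
  \Box(\forall^E y.\,\varphi y\leftrightarrow\psi y),\\
\tc{UniqueEss2}&:\ \varphi\Ess x\wedge\psi\Ess x\supset\Box(\varphi=\psi).
\end{align*}
The \emph{Notes} state the last with Leibniz equality. In a model that is identity, because
$\lambda\theta.\,\varphi=\theta$ belongs to the domains.

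\subsection{The classification}

\begin{definition}
The \emph{second-order} formulas are built from $Xx_1\dots x_n$, $\ex\,x$ and $x=y$, where $X$ is a
variable of type $e^n\to\sigma$ ($n\ge0$) and the other variables have type $e$. They are closed
under the lifted connectives, $\Box$, quantification over these variables, and the passage from
$\psi$ to $\Pos(\lambda x.\,\psi)$.
\end{definition}

The global modality is not among their operations. In variant~2, the five axioms and all the
statements just listed except \tc{UniqueEss2} are second-order once the definitions are unfolded.

\begin{theorem}[elimination of nominals]
\label{thm:main}
Let $T$ consist of one of the four variants, at most one conjunction principle, and any of the
three frame conditions. Consider the implication
\begin{equation}
T\vdash\varphi\quad\Longrightarrow\quad T\hf\varphi. \tag{$*$}
\end{equation}
\begin{enumerate}
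\item[(a)] For variants~3 and~3$'$ with a conjunction principle, $(*)$ holds for every sentence.
\item[(b)] For variant~2 and Scott's variant with \tc{Ax1Gen}, \tc{Ax1GenOne} or \tc{Ax1GenTwo}, or
  with symmetry and any conjunction principle, $(*)$ holds for every second-order sentence and
  fails for $\At$.
\item[(c)] In all other cases $(*)$ fails for the second-order sentence $\At_\Box$.
\end{enumerate}
The same classification holds for the implication from $T\ch\varphi$ to $T+\AC\hf\varphi$.
\end{theorem}

Part~(a) is proved in Section~\ref{sec:v3}, the positive half of~(b) in Section~\ref{sec:v2}, and
the failures in Section~\ref{sec:needed}.

\section{One nominal is enough, for any theory}
\label{sec:atoms}

In this section the signature is arbitrary. To eliminate nominals from a proof of $\varphi$ it
suffices, by Lemma~\ref{lem:complete}, to turn a model in which $\varphi$ fails into a Henkin model
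in which it fails. The difficulty is that a Henkin model needs domains at types such as $e\to i$,
and that adding them must not enlarge the domains over which $\varphi$ quantifies. The new domains
are therefore built inside the given model.

Fix a model $M$ and a world $w_0$. Suppose that for $b\in\{e,i\}$ a type $b^*$ of $\LL$ is given,
with an element ${\approx_b}$ of $M_{b^*\to b^*\to\sigma}$ whose extension at $w_0$ is non-empty,
symmetric and transitive. Extend these data to all types of HOL:
\begin{align*}
o^*&=\sigma,& p\approx_o p'&=(p\leftrightarrow p'),\\
(\alpha\to\beta)^*&=\alpha^*\to\beta^*,&
f\approx_{\alpha\to\beta}f'&=\forall x\,x'.\ x\approx_\alpha x'\supset f x\approx_\beta f'x'.
\end{align*}
Each $\approx_\alpha$ lies in $M$, by closure. Write $x\simeq x'$ if $x\approx x'$ holds at $w_0$.
By induction on types, $\simeq$ is symmetric and transitive. Let $H_\alpha$ be the set of its
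classes $[x]$, for $x\in M_{\alpha^*}$ with $x\simeq x$, and put $[f][x]=[fx]$.

\begin{lemma}
\label{lem:collapse}
The $H_\alpha$ are, up to isomorphism, the domains of a Henkin model.
\end{lemma}

\begin{proof}
Application is well defined by the clause for function types, and constant functions show that no
domain is empty. Suppose $[f][x]=[f'][x]$ for all $[x]$. Then $x\simeq x'$ gives
$fx\simeq fx'\simeq f'x'$, so $[f]=[f']$. The classes at a function type may thus be identified with
functions. $H_o$ has the two elements $[\top]$ and $[\bot]$. The combinators of $M$ at the starred
types take related arguments to related values, and their classes are the combinators of $H$.
Finally $\approx_\alpha$ has type $(\alpha\to\alpha\to o)^*$. It is related to itself by symmetry
and transitivity of $\simeq$, and its class is the identity relation of $H_\alpha$.
\end{proof}

For the treatment of choice, given $X\in M_{\alpha^*\to\sigma}$ put
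\[
X^+=\lambda x.\ x\approx x\wedge\bigl((\exists y.\ y\approx y\wedge Xy)\supset Xx\bigr).
\]
The extension of $X^+$ at $w_0$ is non-empty, and it is the same for $X$ and $X'$ when
$X\simeq X'$. So $[c]$ is a choice function of $H$ at $\alpha$ whenever
$c\in M_{(\alpha^*\to\sigma)\to\alpha^*}$ satisfies
\begin{equation}
\label{eq:choice}
X\simeq X'\quad\Longrightarrow\quad
cX\simeq x_0\simeq cX'\ \text{ for some $x_0$ such that $X^+x_0$ holds at $w_0$.}
\end{equation}

\begin{theorem}
\label{thm:atoms}
For every theory $T$ and every sentence $\varphi$,
\[
T\vdash\varphi\iff T+\At\hf\varphi,\qquad\qquad
T\ch\varphi\iff T+\At+\AC\hf\varphi.
\]
\end{theorem}

\begin{proof}
The embedding proves $\At$, which gives the implications from right to left. For the converse let
$M$ be a model of $T+\At$ in which $\varphi$ fails at $w_0$. Let $a_w$ be the atom containing $w$,
and write $a_0$ for $a_{w_0}$. Every admissible set is the union of the atoms it includes, and an
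admissible $p$ holds at $w_0$ exactly if $\val{a_0\supset p}$. Apply Lemma~\ref{lem:collapse} with
\[
e^*=e,\quad x\approx_e x'=(x=x'),\qquad i^*=\sigma,\quad a\approx_i a'=(\Atom\,a\wedge a=a').
\]
The individuals of $H$ are those of $M$, and its worlds are the atoms of $M$.

\emph{The domains at the types of $\LL$ are unchanged.} For each type $\alpha$ of $\LL$ define
$\up_\alpha:\alpha\to\alpha^*$ and $\dn_\alpha:\alpha^*\to\alpha$ by terms of $\LL$ with the
parameter $a_0$. At $e$ both are the identity. Noting that $\sigma^*=\sigma\to\sigma$, put
\begin{align*}
\up_o b&={\uparrow}b,& \dn_o p&=\val{a_0\supset p},\\
\up_\sigma p&=\lambda a.\,\A(a\supset p),&
\dn_\sigma h&=\exists a.\ \Atom\,a\wedge a\wedge\A(a_0\supset h a),\\
\up_{\alpha\to\beta}f&=\up_\beta\circ f\circ\dn_\alpha,&
\dn_{\alpha\to\beta}h&=\dn_\beta\circ h\circ\up_\alpha.
\end{align*}
Then, for all $x$ and whenever $y\simeq y'$,
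\begin{equation}
\label{eq:iso}
\up x\simeq\up x,\qquad \dn(\up x)=x,\qquad \dn y=\dn y',\qquad \up(\dn y)\simeq y.
\end{equation}
At $e$ and $o$ this is immediate. At $\sigma$, the relation $h\simeq h'$ says that $ha$ and $h'a$
agree at $w_0$ for every atom $a$. The set $\dn h$ is the union of the atoms $a$ with $w_0\in ha$,
and $\up p\,a$ holds at $w_0$ exactly if $a\subseteq p$. This gives all four claims, the second
because $p$ is a union of atoms.

At $\alpha\to\beta$, take the claims in order. If $y\simeq y'$, then $\dn y=\dn y'$, so
$(\up f)y$ and $(\up f)y'$ are the same value of $\up_\beta$ and are related. Next,
$\dn(\up f)\,x=\dn(\up(f(\dn(\up x))))=fx$. If $h\simeq h'$, then $h(\up x)\simeq h'(\up x)$, so
$\dn h\,x=\dn h'\,x$. Lastly, for $h\simeq h$ and $y\simeq y'$,
\[
\up(\dn h)\,y=\up\bigl(\dn(h(\up(\dn y)))\bigr)\simeq h(\up(\dn y))\simeq h\,y'.
\]

By~\eqref{eq:iso}, the map $j:x\mapsto[\up x]$ is a bijection from $M_\alpha$ to $H_\alpha$ for each
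type of $\LL$, and $j(f)\,j(x)=j(fx)$. It preserves the truth values, and $p$ holds at $w$ exactly
if $j(p)$ holds at $a_w$.

\emph{The constants.} Interpret $\ex$ and the signature in $H$ by their images under $j$. Interpret
$r$ by the class of $\lambda a\,a'.\,\A(a\supset\Diamond a')$. Then $a_w$ sees $a'$ in $H$ exactly if
$w\in\Diamond a'$, that is, exactly if $a'=a_v$ for some successor $v$ of $w$. So $w\mapsto a_w$ is
a surjective bounded morphism. It follows that the frame conditions of $T$ hold in $H$ and that $j$
commutes with $\Box$. It commutes with the connectives, and, being bijective, with the quantifiers
and equalities. By induction on terms, $j$ carries the value of each term of $\LL$ in $M$ to its
value in $H$. Hence $H$ satisfies $T$ and refutes $\varphi$ at $a_0$.

\emph{Choice.} Suppose that $M$ satisfies $\AC$, and let $\varepsilon$ be a choice function of $M$
at $\alpha^*$. Then $c=\lambda X.\,\varepsilon(\lambda x.\,\val{a_0\supset X^+x})$
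satisfies~\eqref{eq:choice}, with $x_0=cX=cX'$. So $H$ satisfies choice at every type.
\end{proof}

However often a proof uses nominals, satisfaction operators or converse modalities, they can all be
replaced by the one nominal in the proof of $\At$. In particular, $(*)$ holds for all sentences if
and only if $T\hf\At$.

\section{Variant 3: no nominal is needed, given a conjunction principle}
\label{sec:v3}

Call a model \emph{two-valued} if $M_\sigma=\{\emptyset,W\}$, and \emph{degenerate} if $\bot$ and
$\top$ are its only properties. A degenerate model is two-valued and has one individual, as the
properties $\lambda x.\,p$ and $\lambda x.\,x=y$ show. The first three lemmas concern all four
variants.

\begin{lemma}
\label{lem:basic}
In a model of \tc{Ax2a} and \tc{Ax4} every world has a successor. Unless the variant is~3 and the
model is degenerate, $\bot$ is nowhere positive, $\top$ is everywhere positive, and \tc{Ax4} holds
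with $\supset_P$.
\end{lemma}

\begin{proof}
By \tc{Ax2a}, at each world some properties are positive and some are not. At a world without
successors all inclusions hold, and this contradicts \tc{Ax4} (compare~\cite[Lemma~9]{PWN}).

If \tc{Ax4} uses $\supset_P$, any positive property makes $\top$ positive. If the model is not
degenerate, take $\varphi\notin\{\bot,\top\}$. One of $\varphi$ and ${\sim}\varphi$ is positive and
both are non-empty, so again $\top$ is positive. By \tc{Ax2a}, $\bot$ is then not positive. The two
inclusions therefore agree whenever their left side is positive.
\end{proof}

\begin{lemma}
\label{lem:L}
With \tc{Ax2a}, \tc{Ax2b} and \tc{Ax4}, each conjunction principle makes $G$ positive at every world.
\end{lemma}

\begin{proof}
For \tc{A3} there is nothing to prove. In a degenerate model exactly one property is positive, the
same at all worlds, and $G$ is that property. In any other model at least two properties are
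positive at each world: $\top$, and one of $\varphi,{\sim}\varphi$ for a
$\varphi\notin\{\bot,\top\}$. So $\Phi=\Pos$, with $G$ as its conjunction, meets the premisses of
every reading except the rigid one.

For \tc{Ax1GenR} the argument is Lindheim's~\cite{Lindheim}. Let
$\psi'=\lambda x.\,\Pos\psi\supset\psi x$. Where $\psi$ is positive, so is $\psi'$, since
$\psi\supset_P\psi'$. Where $\psi$ is not positive, it is positive at no successor, by \tc{Ax2a} and
\tc{Ax2b}; so $\top\supset_P\psi'$, and $\psi'$ is positive again. Thus every $\psi'$ belongs to the
rigid set $\Phi=\{\theta\mid\val{\Pos\theta}\}$. An individual with all the $\psi'$ is God-like, and
a God-like individual has all members of $\Phi$. Hence $G$ is the conjunction of $\Phi$.
\end{proof}

\begin{lemma}
\label{lem:god}
In a model of \tc{Ax2a}, \tc{Ax2b} and \tc{Ax3}, let $g$ be God-like at $v$, whether actual there
or not. Then:
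\begin{enumerate}
\item[(a)] the properties positive at $v$ are those that $g$ has at $v$;
\item[(b)] $\gamma$ holds at every successor of $v$;
\item[(c)] an admissible set containing $v$ contains all successors of $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $\psi$ is not positive, then ${\sim}\psi$ is, and $g$ lacks $\psi$. The other direction is the
definition of $G$.

(b) By (a) and \tc{Ax2b}, a property that $g$ has at $v$ is positive at each successor, and all
God-like individuals have it there. Moreover $Gg$ holds at $v$, so $G\neq\bot$. Thus $G$ is an
essence of $g$ at $v$ under either definition. By \tc{Ax3}, $Eg$ holds at $v$, and $\Box\gamma$
follows.

(c) If $v\in p$, then $\lambda x.\,p$ is positive at $v$ and hence at each successor. The God-like
being that (b) provides there has this property.
\end{proof}

\begin{lemma}
\label{lem:reach}
In a model of \tc{Ax2a} and \tc{Ax4} of variant~3, let $Ex$ hold at $v$. Then every non-empty
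property has an actual instance at some successor of $v$. Consequently every non-empty admissible
set contains a successor of $v$, and \tc{AllExist} holds.
\end{lemma}

\begin{proof}
A non-empty $\varphi$ without such an instance is vacuously an essence of $x$ at $v$. Then
$\Box\exists^E y.\,\varphi y$ holds at $v$, which is impossible since $v$ has a successor. For the
consequences take the properties $\lambda y.\,p$ and ${\sim}\ex$.
\end{proof}

Lemma~\ref{lem:god}(c) is Sobel's collapse argument~\cite{Sobel}, and Lemma~\ref{lem:reach} uses the
vacuous essences of~\cite[Lemma~10]{PWN}. In~\cite{PWN} both are applied after a God-like being has
been found at every world, and it is that step which needs the side conditions. But one God-like
being at one world already determines all the propositions of the model.

\begin{lemma}
\label{lem:two}
A model of \tc{Ax2a}, \tc{Ax2b}, \tc{Ax3} and \tc{Ax4} of variant~3 in which $G\neq\bot$ is
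two-valued and satisfies \tc{AllExist}.
\end{lemma}

\begin{proof}
Let $g$ be God-like at $v$. Then $Eg$ holds at $v$, so Lemma~\ref{lem:reach} applies and gives
\tc{AllExist}. If an admissible set omits $v$, it contains no successor of $v$, by
Lemma~\ref{lem:god}(c) for its complement. By Lemma~\ref{lem:reach} it is empty. Of any admissible
set and its complement, one is therefore empty.
\end{proof}

\begin{theorem}
\label{thm:v3}
Every model of variant~3 or~3$'$ with a conjunction principle is two-valued, and is of one of two
kinds.
\begin{enumerate}
\item[(i)] All individuals are actual everywhere, and there is a $g$ with $\Pos\varphi=\varphi g$ for
  all $\varphi$.
\item[(ii)] There is one individual, it is nowhere actual, and $\bot$ is the only positive property.
\end{enumerate}
The second kind can occur only in variant~3, with \tc{Ax1GenTwo}, \tc{Ax1GenBoxTwo} or \tc{A3}.
\end{theorem}

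\begin{proof}
Suppose $G\neq\bot$. By Lemma~\ref{lem:two} the model is two-valued and everything is actual. If $g$
is God-like at $v$, then $\Pos\varphi$ and $\varphi g$ agree at $v$ by Lemma~\ref{lem:god}(a), and so
they agree everywhere. This is~(i).

Suppose $G=\bot$. By Lemma~\ref{lem:L}, $\bot$ is everywhere positive. By Lemma~\ref{lem:basic} the
variant is~3 and the model is degenerate, hence two-valued. Since $\top$ is not positive, \tc{Ax3}
gives $E=\bot$. The one individual thus has an essence for which $\Box\exists^E y.\,\varphi y$ fails.
Every world has a successor, so an essence is non-empty, and this one is $\top$. Hence
$\exists^E y.\top$ fails somewhere, and therefore everywhere. This is~(ii).

When nothing is actual, every property counts as the conjunction of $\Phi=\{\bot\}$. Each of
\tc{Ax1Gen}, \tc{Ax1GenOne}, \tc{Ax1GenBox} and \tc{Ax1GenR} would then make $\top$ positive, so
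these four readings exclude~(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
In a two-valued model $W$ is an atom, so every model of $T$ satisfies $\At$. Apply
Theorem~\ref{thm:atoms} and Lemma~\ref{lem:complete}, with or without choice.
\end{proof}

The one-world model of kind~(ii) is the countermodel to \tc{Th4} in~\cite[Prop.~15]{PWN}. Up to
duplication of its world, it is the only one. To read off the remaining answers, a lemma on essences
is needed.

\begin{lemma}
\label{lem:unique}
In a model of \tc{Ax2a}, \tc{Ax3} and \tc{Ax4} of variant~3 that is two-valued or transitive, an
individual has at most one essence at each world.
\end{lemma}

\begin{proof}
Essences are non-empty, which settles the degenerate case. Otherwise fix a world $w$. Since $E$ is
positive and $\bot$ is not, $E\supset_P\bot$ fails at $w$. So $E$ has an instance at a successor $v$
of $w$, and \tc{AllExist} holds by Lemma~\ref{lem:reach}. Every non-empty admissible set contains a
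successor of $w$. This is clear in a two-valued model, and in a transitive one it follows from
Lemma~\ref{lem:reach} at $v$.

Hence, if $\varphi\supset_N\psi$ holds at $w$, the admissible set
$\exists y.\,\varphi y\wedge\neg\psi y$ is empty: $\varphi$ is included in $\psi$ at all worlds. An
essence $\varphi$ of $x$ at $w$ is thus included in every property that $x$ has at $w$. It is not
included in ${\sim}\varphi$, being non-empty, so $x$ has $\varphi$ at $w$. Any two essences are
therefore included in each other.
\end{proof}

\begin{corollary}
\label{cor:answers}
In variants~3 and~3$'$, with any conjunction principle and no frame condition:
\begin{enumerate}
\item[(a)] \tc{Th3}, \tc{MC}, \tc{UniqueEss1} and \tc{UniqueEss2} have hybrid-free proofs.
\item[(b)] So have \tc{G\_ex}, \tc{Th4}, \tc{Th5} and \tc{AllExist}, except in variant~3 with
  \tc{Ax1GenTwo}, \tc{Ax1GenBoxTwo} or \tc{A3}. There each of the four is equivalent, hybrid-free,
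  to $\exists^E x.\top$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:complete} it is enough to inspect the models of Theorem~\ref{thm:v3}. \tc{Th3} and
\tc{MC} hold in any two-valued model, and Lemma~\ref{lem:unique} gives the rest of~(a). The five
sentences of~(b) are true in models of kind~(i) and false in those of kind~(ii).
\end{proof}

Part~(a) removes both \tc{Th4} and ($\dagger$) from the answers of~\cite[Thm.~17]{PWN}, and the
passage to variant~3$'$ is not needed for them. Part~(b) removes ($\dagger$) from the existence
statements of that theorem. It also gives \tc{G\_ex} in variant~3$'$ under \tc{Ax1GenBoxTwo} and in
variant~3 under \tc{Ax1GenOne}. In the logics for which the \emph{Notes} ask about \tc{Th3} and the
essences, \textsf{S4} and \textsf{S5}, even the conjunction principle can go.

\begin{corollary}
\label{cor:noconj}
In variants~3 and~3$'$, \tc{Th3} has a hybrid-free proof from \tc{Ax2a}, \tc{Ax2b}, \tc{Ax3} and
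\tc{Ax4} alone. \tc{UniqueEss1} and \tc{UniqueEss2} have hybrid-free proofs from \tc{Ax2a}, \tc{Ax3},
\tc{Ax4} and transitivity.
\end{corollary}

\begin{proof}
If $G=\bot$, the antecedent of \tc{Th3} is false. Otherwise the model is two-valued, by
Lemma~\ref{lem:two}. The second claim is Lemma~\ref{lem:unique}.
\end{proof}

\section{Variant 2 and Scott's variant: the second-order sentences}
\label{sec:v2}

With the essence of variant~2 the axioms do not imply $\At$. Under the hypotheses of
Theorem~\ref{thm:main}(b) they do make $\Box$ trivial, and the second-order sentences true at a
world can then be realised in a Henkin model with a single world.

\begin{lemma}
\label{lem:v2}
Let $T$ be as in Theorem~\ref{thm:main}(b). In a model of $T$, $\gamma$ holds everywhere and
$\Box p=p$ for every admissible $p$.
\end{lemma}

\begin{proof}
The arguments are those of~\cite{Notes} and~\cite[Sect.~6.1]{PWN}. Since $G$ is positive and $\bot$
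is not, each world $w$ has a successor satisfying $\gamma$. Under symmetry, Lemma~\ref{lem:god}(b)
gives $\gamma$ at $w$.

In the other cases \tc{Ax1GenTwo} holds. Suppose $\gamma$ fails at $w$. Then $\gamma$ is neither
$\emptyset$ nor $W$. One of $\lambda x.\gamma$ and $\lambda x.\neg\gamma$ is positive at $w$; call it
$\psi$, and note $\psi\neq\top$. The set
\[
\Phi=\lambda\theta.\ \bigl(\neg\gamma\wedge(\theta=\top\vee\theta=\psi)\bigr)\vee
(\gamma\wedge\theta=\bot)
\]
has two different members at $w$, both positive. Its conjunction at every world is
$\chi=\lambda z.\,\neg\gamma\wedge\psi z$, so $\chi$ is positive at $w$. But
$\chi\supset_P{\sim}G$, so ${\sim}G$ is positive too, a contradiction.

Lemma~\ref{lem:god}(c) now applies at every world, to $p$ and to $\neg p$. As every world has a
successor, $\Box p=p$.
\end{proof}

\begin{lemma}
\label{lem:principal}
Suppose that in a model $\Box p=p$ for all admissible $p$, that $g$ is actual everywhere, and that
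$\Pos\varphi=\varphi g$ for all $\varphi$. Then variant~2 and all seven conjunction principles hold.
\end{lemma}

\begin{proof}
Delete the boxes. \tc{Ax1}, \tc{Ax2a}, \tc{Ax2b} and \tc{A3} become logical truths. \tc{Ax4} and
\tc{Ax1Gen} follow by instantiating $\forall^E$ with $g$, and \tc{Ax1Gen} implies the other readings.
An essence of $g$ holds of the actual individual $g$, which gives \tc{Ax3}.
\end{proof}

\begin{proof}[Proof of the positive half of Theorem~\ref{thm:main}(b)]
Let $M$ be a model of $T$ in which the second-order sentence $\varphi$ fails at $w_0$. By
Lemmas~\ref{lem:v2} and~\ref{lem:god}(a), some $g$ is actual at $w_0$ and has exactly the positive
properties there. Apply Lemma~\ref{lem:collapse} with $i^*=\sigma$ and $a\approx_i a'=\top$, and with
\[
e^*=e\to\sigma,\qquad
F\approx_e F'=\exists x.\,\forall y.\ (Fy\leftrightarrow y=x)\wedge(F'y\leftrightarrow y=x).
\]
Then $H$ has a single world. Identify $x\in D$ with the class of $\hat x=\lambda y.\,y=x$; this
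identifies $D$ with $H_e$.

\emph{The relations of $H$.} The members of $H_{e^n\to\sigma}$, viewed as $n$-ary relations on $D$,
are exactly the extensions at $w_0$ of the members of $M_{e^n\to\sigma}$. Indeed, for $R$ in the
latter,
\[
\lambda F_1\dots F_n\,a.\ \exists x_1\dots x_n.\ F_1x_1\wedge\dots\wedge F_nx_n\wedge Rx_1\dots x_n
\]
is related to itself, and its class is the extension of $R$ at $w_0$. Conversely, a class $[h]$ is
the extension at $w_0$ of $\lambda x_1\dots x_n.\,h\,\hat x_1\dots\hat x_n\top$.

Let the world of $H$ see itself, interpret $\ex$ by its extension at $w_0$, and interpret $\Pos$ by
$\lambda\theta.\,\theta g$. By Lemma~\ref{lem:principal}, $H$ satisfies $T$.

\emph{Second-order truth is preserved.} A second-order formula holds at $w_0$ under an assignment
in $M$ exactly if it holds in $H$ when each relation is replaced by its extension at $w_0$. This is
an induction on the formula. Atomic formulas and connectives are immediate, and the quantifiers are
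covered by the description of the domains just given. The operator $\Box$ is the identity in both
models. In both, $\Pos(\lambda x.\,\psi)$ holds exactly if $\psi$ holds with $g$ for $x$. Hence
$\varphi$ fails in $H$, and $T\nvdash\varphi$.

\emph{Choice.} Suppose that $M$ satisfies $\AC$, and fix a type $\alpha$. Here $w_0$ need not lie in
an atom, so the choice has to be made at all worlds at once. The domains of $M$ form a Henkin model
of simple type theory with choice over the base types $o$, $e$ and $\sigma$. Zermelo's theorem is
provable in that theory. So $M$ contains a strict linear order
${\prec}:\alpha^*\to\alpha^*\to o$ under which every non-empty member of $M_{\alpha^*\to o}$ has a
least element. Put
\[
m\,X\,x=X^+x\wedge\forall y.\ {\uparrow}(y\prec x)\supset\neg X^+y.
\]
The admissible set $p=(\exists x.\,X^+x)\wedge\neg\exists x.\,mXx$ is empty. For otherwise there is a
least $x$ with $(p\wedge X^+x)\neq\bot$, and $mXx$ holds at any world of $p\wedge X^+x$, contrary to
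the definition of $p$. Hence exactly one $x_0$ satisfies $mXx_0$ at $w_0$, and it depends only on the
extension of $X^+$ there.

Every starred type now ends in $\sigma$, so one can put
$c=\lambda X\,\vec z.\ \exists x.\ mXx\wedge x\,\vec z$. Then $cX$ \emph{agrees} with $x_0$, in the
sense that $cX\vec z$ and $x_0\vec z$ have the same truth value at $w_0$ for all $\vec z$. In general,
if $f$ agrees with $f'$ and $f'\simeq f'$, then $f\simeq f'$. At the base types this holds because
$\simeq$ depends only on extensions at $w_0$. At a function type, $z\simeq z'$ gives
$fz\simeq f'z\simeq f'z'$ by the induction hypothesis. So $cX\simeq x_0$,
condition~\eqref{eq:choice} holds, and $H$ satisfies choice.
\end{proof}

\section{Where a nominal is needed}
\label{sec:needed}

The countermodels of this section satisfy $\AC$, and some of them need an ultrafilter of
propositions among their elements. They come from Boolean-valued models, as in~\cite{Gallin}.

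\begin{lemma}
\label{lem:atomless}
For every finite set $F$ there is a model of $\AC$ with worlds $W=I\sqcup F$, $I\neq\emptyset$, and
one individual $g$, actual everywhere, such that:
\begin{enumerate}
\item[(a)] $I$ and the singletons of $F$ are admissible;
\item[(b)] every non-empty admissible subset of $I$ splits into two non-empty admissible sets;
\item[(c)] $M_{\sigma\to o}$ contains an ultrafilter $U$ of $M_\sigma$ with $I\in U$.
\end{enumerate}
For $r$ one may take the identity or any finite union of products of admissible sets, and for $\Pos$
any value of a term of $\LL$ with parameters.
\end{lemma}

\begin{proof}
Let $B_0$ be a non-trivial complete atomless Boolean algebra, let $B=B_0\times 2^F$, and let $U_0$ be
an ultrafilter of $B$ containing $(1,\emptyset)$. Form the full type hierarchy over $\{g\}$,
$\{0,1\}$ and $B$, taken as the domains of $e$, $o$ and $\sigma$. Interpret the lifted connectives by
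the Boolean operations, the lifted universal quantifiers by infima, and lifted equations by $1$ or
$0$ according as their sides are identical or not. The unlifted constants have their usual values.

Regard this as a many-sorted first-order structure with application, and name these constants, the
combinators, $U_0$ and the atoms of $B$. Let $N$ be a countable elementary substructure. By
elementarity $N$ is extensional and has choice functions, its unlifted constants keep their meaning,
and $\forall f$ is the infimum in $N_\sigma$ of $\{fx\mid x\in N_\alpha\}$ for each
$f\in N_{\alpha\to\sigma}$.

Let $W$ be the set of ultrafilters of $N_\sigma$ that preserve these countably many infima. By the
Rasiowa--Sikorski lemma~\cite{RS}, every non-zero element of $N_\sigma$ belongs to one. So
$p\mapsto\{w\in W\mid p\in w\}$ embeds $N_\sigma$ in $2^W$, and it gives the lifted connectives,
quantifiers and equations their pointwise meaning. Each atom belongs to exactly one world; identify
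these worlds with $F$. The remaining worlds form the image $I$ of $(1,\emptyset)$. Properties~(b)
and~(c) pass to $N$ by elementarity.

It remains to see that $\Box$ lies in the domains. If $r$ is the identity, so is $\Box$. If
$r=\bigcup_k s_k\times t_k$, then $\Box p=\bigwedge_k\bigl(s_k\supset\A(t_k\supset p)\bigr)$.
\end{proof}

In these models a property $\varphi$ is identified with the admissible set $\varphi g$. Let $w\in I$
see every world. Then $\At_\Box$ fails at $w$: given $p\ni w$, split $p\cap I$ and take for $q$ the
part containing $w$. Also, $g$ has no essence at $w$ under either definition. An essence would be
non-empty and included in every admissible set containing $w$, hence in $I$. Split it; the
complement of a part omitting $w$ gives a contradiction. So $Eg$ holds at $w$.

Let $\Pos_U\varphi$ be $W$ if $\varphi\in U$, and $\emptyset$ otherwise. Five models are needed.

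\begin{description}
\item[$M_1$.] Take $F=\emptyset$, $r=W\times W$ and $\Pos=\Pos_U$. Since $U$ is an ultrafilter,
  \tc{Ax1}, \tc{Ax2a} and both forms of \tc{Ax4} hold. \tc{Ax2b} holds because positivity does not
  vary, and \tc{Ax3} because $E=\top$. So $M_1$ is an \textsf{S5} model of all four variants. It
  refutes $\At_\Box$, and any admissible set other than $\emptyset$ and $W$ refutes \tc{MC}.

\item[$M_2$.] Change $\Pos$ in $M_1$. Fix $s\in U$ with $s\neq W$. At $w\in s$ let the positive sets
  be those containing $w$, and elsewhere let them be the members of $U$. They form an ultrafilter at
  each world, so \tc{Ax1}, \tc{Ax2a}, \tc{Ax3} and \tc{Ax4} still hold. Now $G=s$, so \tc{Th3} fails.

\item[$M_3$.] Take $F=\{b,c\}$ and $\Pos=\Pos_U$, and let $r$ contain all pairs except $(b,c)$ and
  $(c,b)$. The frame is reflexive and symmetric. \tc{Ax1}, \tc{Ax2a} and \tc{Ax2b} hold as in $M_1$.
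  \tc{Ax4} holds because every world sees all of $I$ and $I\in U$, and \tc{Ax3} because
  $E\supseteq I$. In the sense of variant~3 both $\{b\}$ and $\{c\}$ are essences of $g$ at $b$, the
  second vacuously. They differ at $b$, so \tc{UniqueEss1} and \tc{UniqueEss2} fail.

\item[$M_4$.] Take $F=\emptyset$, the identity for $r$, and $\Pos\varphi=\varphi g$. By
  Lemma~\ref{lem:principal} this is an \textsf{S5} model of variant~2 and of all conjunction
  principles. It has no atom, so $\At$ fails. This is the idea of Lindheim's separating
  model~\cite{Lindheim}, on domains that satisfy $\AC$.

\item[$M_5$.] Take $F=\{b\}$ and $r=(I\times W)\cup\{(b,b)\}$, which is reflexive and transitive. Let
  $\varphi$ be positive, at all worlds, exactly if $b\in\varphi$. \tc{Ax1}, \tc{Ax2a}, \tc{Ax2b} and
  \tc{A3} are immediate, and \tc{Ax4} holds because every world sees $b$. An essence of $g$ at $b$,
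  in the sense of variant~2, contains $b$, the only successor of $b$; this gives \tc{Ax3}. Under the
  premisses of \tc{Ax1GenBox}, \tc{Ax1GenBoxTwo} or \tc{Ax1GenR}, the members of $\Phi$ at $b$ are
  positive and so contain $b$. Their conjunction then contains $b$ and is positive. So these three
  readings hold. The sentence $\At_\Box$ fails throughout $I$.
\end{description}

\begin{proof}[End of the proof of Theorem~\ref{thm:main}]
The embedding proves $\At$ and $\At_\Box$, and all five models satisfy $\AC$. By
Lemma~\ref{lem:complete}, $M_4$ gives the failure in~(b). In~(c), a theory with no conjunction
principle holds in $M_1$. Any other theory in~(c) is variant~2 or Scott's variant, without symmetry,
with \tc{Ax1GenBox}, \tc{Ax1GenBoxTwo}, \tc{Ax1GenR} or \tc{A3}. It holds in $M_5$.
\end{proof}

Part~(b) cannot be raised to third order, even if equality is kept to individuals. For $\A p$ is
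equivalent in every model to $\forall X^{\sigma\to\sigma}.\,X\top\supset Xp$, and so one third-order
quantifier suffices to write $\At$.

The first three models show that the two notions of proof differ on statements of the argument
itself.

\begin{theorem}
\label{thm:needed}
In variants~3 and~3$'$ with no conjunction principle, the embedding proves \tc{MC}, \tc{Th3},
\tc{UniqueEss1} and \tc{UniqueEss2} from \tc{Ax2a}, \tc{Ax3} and \tc{Ax4}. Even with $\AC$, there is
no hybrid-free proof
\begin{enumerate}
\item[(a)] of \tc{MC} from all five axioms in \textsf{S5};
\item[(b)] of \tc{Th3} from \tc{Ax1}, \tc{Ax2a}, \tc{Ax3} and \tc{Ax4} in \textsf{S5};
\item[(c)] of \tc{UniqueEss1} or \tc{UniqueEss2} from all five axioms, reflexivity and symmetry.
\end{enumerate}
\end{theorem}

\begin{proof}
From \tc{Ax2a}, \tc{Ax3} and \tc{Ax4} the embedding proves that there is just one world
\cite[Thm.~8(b) and the remark after Lemma~9]{PWN}. Then \tc{MC} and \tc{Th3} are trivial, and
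Lemma~\ref{lem:unique} gives the uniqueness of essences. For (a), (b) and~(c) use $M_1$, $M_2$ and
$M_3$.
\end{proof}

In particular the nominal cannot be removed from~\cite[Thm.~8(a)]{PWN}, which derives \tc{Th3} from
\tc{Ax3} and reflexivity. Nor can \tc{Ax2b} or transitivity be dropped from
Corollary~\ref{cor:noconj}.

\section{Discussion}

\subsection{Choice, and the separating model for variant 3}

By Theorem~\ref{thm:main}(a), a model of variant~3 with a conjunction principle satisfies every
sentence that HOL proves from those axioms. If the model satisfies $\AC$, this extends to proofs with
choice. The proviso is needed, for a reason unrelated to worlds.

Take one reflexive world and an infinite set $D$ of actual individuals. As in Fraenkel's permutation
models, let each function domain consist of those functions between the smaller domains that are
invariant under all permutations of $D$ fixing some finite set pointwise. The combinators and the
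logical constants are invariant, so this is a model. Put $\Pos\varphi=\varphi g$ for some $g\in D$.
Variant~3 and all conjunction principles hold: \tc{Ax3} because an essence is non-empty, and the rest
by Lemma~\ref{lem:principal}. But a choice function at $e$, invariant under the permutations fixing
the finite set $S$, would pick from $D\setminus S$ an element that all of them fix. There is none.
A host logic with choice thus proves sentences that fail in a model of variant~3, and by
Theorem~\ref{thm:main}(a) all of them follow hybrid-free once $\AC$ is added.

\subsection{What the witness criterion excludes}

The weaker criterion of~\cite{PWN} examines only the terms a proof substitutes as witnesses. It is
reported in~\cite[Sect.~8.3]{PWN} that the separating sentence has a proof which passes this test,
its nominal standing in the context of a congruence rule. By Theorem~\ref{thm:atoms}, whenever
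$T\vdash\varphi$, that proof can be continued to a proof of $\varphi$ whose further steps are all
hybrid-free. The witness criterion therefore distinguishes between proofs, but it excludes no such
$\varphi$. The whole-term condition excludes exactly the consequences that need $\At$.

\subsection{What stays open}

The elimination results do not cover proofs that use an axiom of infinity, which both
\textsf{Isabelle/HOL} and \textsf{Lean} provide. They also do not replace the audit of~\cite{PWN},
which includes theories of case~(c), where a statement has to be examined individually. In case~(b),
it remains to find natural classes of higher-order sentences for which nominals can be eliminated.
Finally, the axioms have been taken with actualist quantifiers, as in~\cite[Sect.~2]{PWN}; their
possibilist and mixed copies are not treated here.

\section{Verification}

The proofs in this article have not been checked in a proof assistant. Apart from standard theorems
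of logic, they rely on two results of~\cite{PWN}: soundness for $\LL$-general models, in
Lemma~\ref{lem:complete}, and the single-world theorem, in the first sentence of
Theorem~\ref{thm:needed}. Lindheim's results are cited as~\cite[Sect.~8.8]{PWN} describes them, and
those of his arguments that are needed have been given in full.

\end{document}
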